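# Bell shadows learn rank-$r$ states to infidelity $\gamma$ from $O(2^Nr^2/\gamma^2)$ copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank state tomography with measurements that entangle at most two qubits. We show that an $N$-qubit state of rank $r$ can be learned to infidelity $\gamma$ from $O(2^Nr^2/\gamma^2)$ copies, each measured after one layer of two-qubit Clifford gates. The gates may join arbitrary pairs of qubits; no ancillas or adaptivity are needed. The bound has no logarithmic factors and extends to approximately low-rank states. For $r\ge3$, small $\gamma$ and large $N$, it is optimal up to a constant among all nonadaptive single-copy protocols, however entangled their measurements. The main ingredient is a bound on the variance of randomly paired Bell shadows inside an arbitrary subspace, valid for every input state. For trace distance $\epsilon$ the protocol uses $O(2^Nr^2/\epsilon^4)$ copies. This is optimal among nonadaptive measurements on blocks of any fixed size when $3\le r\le2^{(1-\alpha)N}$, with $\alpha>0$ fixed, and $\epsilon$ is small but above an exponentially small threshold.

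## 1 Introduction

Classical shadows turn randomized measurements into unbiased estimates of a quantum state [1], at a cost that depends on the entanglement of the measurement bases. Ippoliti [2] showed that very little entanglement can change this cost exponentially. Bell measurements on a fixed pairing of the qubits reduce the squared shadow norm of a compatible weight-$k$ Pauli operator from $3^k$ to $3^{k/2}$, while other operators become inaccessible. This raises the question of how far locally-entangled measurements can replace globally-entangled ones when the object to be learned is global.

A basic test is tomography of an $N$-qubit state of rank $r$. At constant accuracy, Haar-random single-copy measurements need $O(2^Nr^2)$ copies [3, 4]. Single-qubit measurements achieve $O(N3^Nr^2)$ [5]. They are nearly optimal for pure states [6], but require $\Omega(10^N/\sqrt N)$ copies at full rank [7], where the optimum is $8^N$. Cho and Kim [8] came within a factor $N$ of the Haar-random rate at every rank, using circuits of depth $O(\log N)$.

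In this work we show that one layer of two-qubit gates suffices at every rank, provided any two qubits can be paired. From $T$ copies of an arbitrary state $\rho$, measured nonadaptively, we construct an estimate $\tilde\rho$ with

$$
\mathbb E\,[1-F(\rho,\tilde\rho)]\le C\Big(\tau_r(\rho)+r\sqrt{2^N/T}\Big). \tag{1}
$$

Here $F$ is the fidelity, $\tau_r(\rho)$ is the sum of all but the $r$ largest eigenvalues, and $C$ is universal. For rank $r\ge3$, small error and large $N$, no nonadaptive single-copy protocol improves on this by more than a constant. At a fixed, sufficiently small error, no adaptive single-copy protocol does either.

Section 2 proves the variance bound behind Eq. (1), and Sec. 3 gives the tomography protocol. Section 4 contains the lower bounds, including one showing that bounded entanglement does carry a cost when the error is measured in trace distance.

### 1.1 Review

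We write $d=2^N$, and use $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. The eigenvalues of a Hermitian matrix are $\mu_1\ge\mu_2\ge\cdots$. The letters $C,c$ denote positive universal constants that may change from line to line. The fidelity is $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$. The quantity $(1-\sqrt F)^{1/2}$ is a metric, and the trace distance satisfies

$$
1-\sqrt F\le\tfrac12\|\rho-\rho'\|_1\le\sqrt{1-F}. \tag{2}
$$

Consider $m$ qubits and let $D=2^m$. For Pauli strings $P,Q$, let $|P|$ be the weight and $P\cdot Q$ the product with its phase removed. Let $\chi(P,Q)$ be $1$ if they commute and $-1$ otherwise. There are $\mathcal N_k=3^k\binom mk$ strings of weight $k$.

A stabilizer basis diagonalizes a set $S$ of $D$ commuting strings, closed under this product. Suppose the basis is random, and every *hitting probability* $\lambda_P=\Pr[P\in S]$ is positive. A shot returns an eigenvalue $s_P=\pm1$ for each $P\in S$. The inverted snapshot

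$$
\hat\rho=\sum_{P\in S}g_P\,s_P\,P,\qquad g_P=\frac1{D\lambda_P}, \tag{3}
$$

satisfies $\mathbb E\hat\rho=\rho$ [1].

We need two inequalities. The first concerns the expectation values $\rho_R=\operatorname{Tr}(\rho R)$. Their squares, summed over all strings inside a given set of $k$ qubits, add up to $2^k$ times a purity. Hence

$$
A_k:=\sum_{|R|=k}\rho_R^2\le2^k\binom mk=(2/3)^k\mathcal N_k. \tag{4}
$$

Applied to measurement basis states, this count gives the $(3/2)^k$ barrier of Ref. [2]. We will apply it to the unknown state.

The second is quantum hypercontractivity [11, 12]. For Hermitian $O=\sum_E a_EE$, expanded in Pauli strings, and $1\le p\le2$,

$$
\sum_E(p-1)^{|E|}a_E^2\le\big(D^{-1}\operatorname{Tr}|O|^p\big)^{2/p}. \tag{5}
$$

## 2 Randomly paired Bell shadows

### 2.1 Protocol

Let $m$ be odd. Each shot consists of the following steps.

1. Choose a uniformly random qubit and measure it in a uniformly random Pauli basis.
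2. Pair the other $m-1$ qubits by a uniformly random perfect matching.
3. For each pair, draw an independent uniform permutation $\pi$ of $\{X,Y,Z\}$. Measure the three commuting operators $\sigma\otimes\pi(\sigma)$, where $\sigma=X,Y,Z$.

Step 3 is the locally-scrambled Bell measurement of Ref. [2]. It takes one $\mathsf{CZ}$ gate per pair, together with single-qubit Clifford gates. The distribution of $S$ is invariant under permutations of the qubits, and under permutations of $X,Y,Z$ on each qubit separately.

For counting purposes, add a fictitious site and write $m+1=2h$. Apply steps 2 and 3 to all $2h$ sites, and call the resulting set of strings $\tilde S$. We recover the protocol by measuring the partner of the fictitious site along the Pauli matrix that is matched to $Z$. Define $\tilde P=P\otimes I$ for even $|P|$ and $\tilde P=P\otimes Z$ for odd $|P|$. Then $P\in S$ if and only if $\tilde P\in\tilde S$.

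### 2.2 Hitting probabilities

Divide $2h$ points into classes of sizes $2h_1,\dots,2h_l$. A uniform perfect matching keeps every pair inside a class with probability

$$
\frac{\prod_i(2h_i-1)!!}{(2h-1)!!}
=\frac{\binom h{h_1,\dots,h_l}}{\binom{2h}{2h_1,\dots,2h_l}}
\le\binom{2h}{2h_1,\dots,2h_l}^{-1/2}. \tag{6}
$$

The inequality holds because concatenation maps pairs of words with letter counts $h_i$ injectively to words with letter counts $2h_i$.

**Lemma 1.** *Every string has $\lambda_P\ge1/(2D)$, and hence $g_P\le2$.*

*Proof.* Let $|\tilde P|=2j$. The matching must preserve the support of $\tilde P$, and each pair in the support must then match two specified letters. Thus

$$
\lambda_P=3^{-j}\,\frac{(2j-1)!!\,(2h-2j-1)!!}{(2h-1)!!}.
$$

The fraction equals one when $j=0$ or $j=h$. For $k\ge1$, Robbins' form of Stirling's formula [22] gives $(2k-1)!!=\sqrt2\,(2k/e)^ke^{-\theta}$ with $0<\theta<1/12$. Since $\sqrt2e^{-1/6}>1$, for $0<j<h$ the fraction is at least

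$$
(j/h)^j(1-j/h)^{h-j}\ge(3/4)^j(1/4)^{h-j}.
$$

In all cases $\lambda_P\ge4^{-h}=1/(2D)$. ∎

Lemma 1 gives $\mathbb E\|\hat\rho\|_2^2=D^{-1}\sum_P\lambda_P^{-1}\le2D^2$. Used directly for rank-$r$ tomography, this leads to a cost of order $D^2r$, too large by a factor $D/r$. To remove that factor we need to know how often two strings are hit together.

**Lemma 2.** *For every string $P$ and every $k$,*

$$
\sum_{|R|=k}\Pr[R\in S\mid P\in S]^2\le(k+1)^2. \tag{7}
$$

*Proof.* Work on the $2h$ sites and condition on $\tilde P\in\tilde S$. The support of $\tilde P$, of size $2j$, and its complement are then matched uniformly and independently. The permutations $\pi$ remain independent. They are uniform over six choices outside the support, and over the two choices compatible with $\tilde P$ inside it.

A string $\tilde R$ divides the sites into five classes:

- outside the support, (0) $\tilde R_i=I$ and (1) $\tilde R_i\ne I$;
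- inside the support, (2) $\tilde R_i=I$, (3) $\tilde R_i=\tilde P_i$, and (4) $\tilde R_i\notin\{I,\tilde P_i\}$.

For $\tilde R$ to be hit, every pair must lie inside one class. The class sizes must therefore be even, say $2h_0,\dots,2h_4$. The number of strings with these sizes is

$$
\mathcal Z=\binom{2h-2j}{2h_0,2h_1}\binom{2j}{2h_2,2h_3,2h_4}\,3^{2h_1}2^{2h_4}.
$$

Given a matching that respects the classes, a pair in class 1 has the right permutation with probability $1/3$, and a pair in class 4 with probability $1/2$. The other pairs impose no condition. Apply Eq. (6) to the support and to its complement. Each of the $\mathcal Z$ strings is then hit with conditional probability at most $\mathcal Z^{-1/2}$, so together they contribute at most one to Eq. (7).

Finally, $|R|=k$ implies $h_1+h_3+h_4=\lceil k/2\rceil$, and these three numbers determine the other two. There are at most $\binom{\lceil k/2\rceil+2}2\le(k+1)^2$ choices. ∎

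### 2.3 Variance inside a subspace

A subspace of dimension $q$ occupies a fraction $q/D$ of the Hilbert space. We now show that its share of the snapshot's second moment decreases faster than this fraction, whatever the state.

**Theorem 1.** *Let $m$ be odd and $\eta=1/38$. For every $m$-qubit state and every fixed projector $\Pi$ of rank $q$, the protocol of Sec. 2.1 satisfies*

$$
\mathbb E\,\|\Pi\hat\rho\Pi\|_2^2\le C\,Dq\,(q/D)^{\eta}. \tag{8}
$$

*Proof.* Write $\delta=q/D$ and $\Pi=\sum_Ea_EE$, so that $\sum_Ea_E^2=\delta$. Put $u_w=(\sum_{|E|=w}a_E^2)^{1/2}$.

*Expansion in Pauli strings.* For $P,Q\in S$ we have $\mathbb E[s_Ps_Q\mid S]=\operatorname{Tr}(\rho PQ)$. Therefore

$$
\mathbb E\operatorname{Tr}(\Pi\hat\rho\Pi\hat\rho)
=\sum_{P,Q}g_Pg_Q\Pr[P,Q\in S]\operatorname{Tr}(\rho PQ)\operatorname{Tr}(\Pi P\Pi Q).
$$

Only commuting pairs contribute. For these, put $R=P\cdot Q$. Then $PQ=\pm R$, so $\operatorname{Tr}(\rho PQ)\,PQ=\rho_RR$. Expand the second copy of $\Pi$, and use $PEQ=\chi(P,E)EPQ$ and $|\operatorname{Tr}(\Pi ER)|=D|a_{E\cdot R}|$. This gives

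$$
\mathbb E\|\Pi\hat\rho\Pi\|_2^2\le D^2\sum_{E,R}|a_E|\,|a_{E\cdot R}|\,|\rho_R|\,|\kappa(E,R)|, \tag{9}
$$

with a kernel that does not depend on the state:

$$
\kappa(E,R)=\frac1D\sum_P\chi(P,E)\,g_P\,g_{P\cdot R}\Pr[P,R\in S].
$$

*Size of the kernel.* Since $\sum_E\chi(P,E)\chi(P',E)=D^2\mathbf 1[P=P']$,

$$
\sum_E\kappa(E,R)^2=\sum_Pg_P^2\,g_{P\cdot R}^2\Pr[P,R\in S]^2
\le\frac4{D^2}\sum_P\Pr[R\in S\mid P\in S]^2.
$$

Here we used the definition of $g_P$, and Lemma 1 for $g_{P\cdot R}$. There are $D^2$ strings $P$, so Lemma 2 yields

$$
\Phi_k:=\sum_{|R|=k}\sum_E\kappa(E,R)^2\le4(k+1)^2. \tag{10}
$$

The symmetries noted in Sec. 2.1 preserve $\chi$, the product of strings, and the distribution of $S$. They therefore preserve $\kappa$ when applied to both arguments. They also act transitively on the strings of each weight. Consequently, for each $R$ of weight $k$ and each $E$ of weight $w$,

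$$
\sum_{E'}\kappa(E',R)^2=\frac{\Phi_k}{\mathcal N_k},
\qquad
\sum_{|R'|=k}\kappa(E,R')^2\le\frac{\Phi_k}{\mathcal N_w}. \tag{11}
$$

*Decay with the weight.* Let $\Sigma_{w,k}$ be the part of the sum in Eq. (9) with $|E|=w$ and $|R|=k$. We apply Cauchy–Schwarz in two ways, with all sums over this range:

$$
\begin{aligned}
\Sigma_{w,k}^2&\le\Big(\sum a_E^2a_{E\cdot R}^2\Big)\Big(\sum\rho_R^2\kappa(E,R)^2\Big)\le u_w^2\,\delta\,\frac{A_k\Phi_k}{\mathcal N_k},\\
\Sigma_{w,k}^2&\le\Big(\sum a_E^2\kappa(E,R)^2\Big)\Big(\sum\rho_R^2a_{E\cdot R}^2\Big)\le u_w^2\,\delta\,\frac{A_k\Phi_k}{\mathcal N_w}.
\end{aligned} \tag{12}
$$

We claim that

$$
\frac{A_k}{\max(\mathcal N_k,\mathcal N_w)}\le(7/8)^{\max(k,w)}. \tag{13}
$$

If $k\ge w/3$, this follows from Eq. (4) and $2/3<(7/8)^3$. If $k<w/3$, use $\binom mw\binom wk=\binom mk\binom{m-k}{w-k}\ge\binom mk$ to get

$$
\frac{A_k}{\mathcal N_w}\le2^k\binom wk3^{-w}\le\big(2^{4/3}/3\big)^w\le(7/8)^w.
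$$

Combining Eqs. (10), (12) and (13), and summing over $k$,

$$
\sum_k\Sigma_{w,k}\le2\sqrt\delta\,u_w\sum_k(k+1)(7/8)^{\max(k,w)/2}
\le C\sqrt\delta\,(w+1)^2(7/8)^{w/2}u_w.
$$

*Summing over weights.* One more use of Cauchy–Schwarz gives

$$
\sum_{w,k}\Sigma_{w,k}\le C\sqrt\delta\,\Big(\sum_w(w+1)^4(35/36)^w\Big)^{1/2}\Big(\sum_w(9/10)^wu_w^2\Big)^{1/2}.
$$

The first series is bounded by a constant. By Eq. (5) with $p=19/10$, the last factor is at most $\delta^{10/19}$. Equation (9) is thus at most $CD^2\delta^{39/38}$, which is Eq. (8). ∎

## 3 Low-rank tomography

### 3.1 Protocol

Theorem 1 makes estimation cheap once we know a small subspace that contains most of the state. We find such a subspace recursively. As in the pure-state algorithm of Grewal *et al.* [6], we condition on computational-basis outcomes for a prefix of the qubits, and shorten the prefix step by step.

Assume for now that $N$ is odd, and fix a target rank $1\le r\le d$. Let $m_0$ be the smallest positive odd integer with $2^{m_0}\ge r$, so that $2^{m_0}<4r$. For $j=0,\dots,L$, where $m_0+2L=N$, set

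$$
m_j=m_0+2j,\qquad r_j=r\,[(j+1)^2+2],\qquad T_j=\lceil T_0\,2^{-\eta j}\rceil. \tag{14}
$$

The integer $T_0$ will be a fixed fraction of the total number of copies.

**Measurements.** Level $j$ uses $T_j$ copies. On each, measure the first $N-m_j$ qubits in the computational basis, and apply the protocol of Sec. 2.1 to the last $m_j$. Shot $t$ gives a prefix $x_t$ and a snapshot $\hat\rho_t$. For every prefix $x$ of this length, form

$$
\bar\rho_x=\frac1{T_j}\sum_t\mathbf 1[x_t=x]\,\hat\rho_t.
$$

This is an unbiased estimate of the unnormalized block $\rho_x=\langle x|\rho|x\rangle$. All settings can be drawn before the experiment starts.

**Reconstruction.** At level zero, set $\Pi_x=I$ for every prefix. For $j=0,\dots,L-1$, do the following.

1. For each level-$j$ prefix $x$, diagonalize $\Pi_x\bar\rho_x\Pi_x$ on the range of $\Pi_x$. Let $Q_x$ project onto the eigenvectors of its $r_j$ largest eigenvalues. If the range has dimension at most $r_j$, set $Q_x=\Pi_x$.
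2. For each level-$(j+1)$ prefix $x$, set $\Pi_x=\sum_{y\in\{0,1\}^2}|y\rangle\langle y|\otimes Q_{xy}$.

At level $L$ the prefix is empty, and we drop the subscript. Let $M$ be the matrix closest to $\Pi\bar\rho\Pi$ in Hilbert–Schmidt norm, subject to $M\ge0$ and $\operatorname{Tr}M\le1$. Output $\tilde\rho=M/\operatorname{Tr}M$, or any state if $M=0$.

The post-processing requires only averages and eigendecompositions, and is polynomial in $d$ and the number of copies.

### 3.2 Sample complexity

**Theorem 2.** *For all $N$, $T$ and $1\le r\le2^N$, there is a nonadaptive protocol on at most $T$ copies whose output satisfies Eq. (1) for every $N$-qubit state. Each copy is measured without ancillas, using single-qubit Clifford gates and one layer of $\mathsf{CZ}$ gates on disjoint, not necessarily neighboring, pairs.*

*Proof.* First let $N$ be odd. Put $C_1=1+\sum_{j\ge0}2^{-\eta j}$ and $T_0=\lfloor T/C_1\rfloor$. If $T_0<d$, Eq. (1) is trivial for a large enough $C$. Otherwise $\sum_jT_j\le(C_1-1)T_0+N\le T$, so the protocol fits the budget.

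*Statistical error.* Define

$$
\Delta_x=\Pi_x(\bar\rho_x-\rho_x)\Pi_x,\qquad
\mathcal E=\sum_{j=0}^L\ \sum_{x\text{ at level }j}\|\Delta_x\|_2.
$$

At level $j$, the projector $\Pi_x$ has rank at most $8r(j+1)^2$, while $2^{m_j}\ge4^jr$. It depends only on the data of lower levels, so we may condition on it. A shot has prefix $x$ with probability $p_x=\operatorname{Tr}\rho_x$, and the remaining qubits are then in the state $\rho_x/p_x$. Independence of the shots and Theorem 1 give

$$
\mathbb E\|\Delta_x\|_2^2\le C\,\frac{p_x}{T_j}\,2^{m_j}r\,(j+1)^4\,4^{-\eta j}.
$$

There are $2^{N-m_j}$ prefixes, so $\sum_x\sqrt{p_x}\le2^{(N-m_j)/2}$. Hence

$$
\mathbb E\,\mathcal E\le C\sqrt{\frac{dr}{T_0}}\sum_{j\ge0}(j+1)^22^{-\eta j/2}\le C\sqrt{\frac{dr}T}. \tag{15}
$$

The factor $(q/D)^\eta$ in Theorem 1 is what makes both this series and $\sum_jT_j/T_0$ bounded independently of $N$.

*Weight lost in truncation.* Write $\tau=\tau_r(\rho)$ and $\rho=H+G$, where $H,G\ge0$, $\operatorname{rank}H\le r$ and $\operatorname{Tr}G=\tau$. Define the blocks $H_x,G_x$ as for $\rho$. Each $H_x$ has rank at most $r$.

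Consider a level-$j$ prefix with $Q_x\ne\Pi_x$. On the range of $\Pi_x$,

$$
\Pi_x\bar\rho_x\Pi_x=\Pi_xH_x\Pi_x+\Pi_xG_x\Pi_x+\Delta_x.
$$

Apply Weyl's inequalities with the splitting $r_j=r+r(j+1)^2+r$. They give

$$
\mu_{r_j+1}(\Pi_x\bar\rho_x\Pi_x)\le0+\frac{\operatorname{Tr}G_x}{r(j+1)^2}+\frac{\|\Delta_x\|_2}{\sqrt r}. \tag{16}
$$

Let $\Gamma$ be the support projector of $(\Pi_x-Q_x)H_x(\Pi_x-Q_x)$. It has rank at most $r$ and lies inside the discarded eigenspace, where all eigenvalues obey the bound (16). Therefore

$$
\begin{aligned}
\operatorname{Tr}[(\Pi_x-Q_x)H_x]&=\operatorname{Tr}(\Gamma H_x)
\le\operatorname{Tr}(\Gamma\rho_x)
=\operatorname{Tr}(\Gamma\bar\rho_x)-\operatorname{Tr}(\Gamma\Delta_x)\\
&\le\frac{\operatorname{Tr}G_x}{(j+1)^2}+2\sqrt r\,\|\Delta_x\|_2.
\end{aligned} \tag{17}
$$

The retained weight $\sum_x\operatorname{Tr}(\Pi_xH_x)$ equals $1-\tau$ at level zero. Its value at level $j+1$ is the sum of $\operatorname{Tr}(Q_xH_x)$ over level $j$. Also, $\sum_x\operatorname{Tr}G_x=\tau$ at every level. Summing Eq. (17) over prefixes and levels, we find

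$$
\ell:=1-\operatorname{Tr}(\Pi\rho)\le1-\operatorname{Tr}(\Pi H)\le3\tau+2\sqrt r\,\mathcal E. \tag{18}
$$

*The final estimate.* Let $\omega=\Pi\rho\Pi$. It belongs to the convex set used to define $M$, so $\|\omega-M\|_2\le\mathcal E$. Since $M\ge0$, we have $\mu_i(\omega-M)\le\mu_i(\omega)\le\mu_i(\rho)$. Bounding the first $r$ eigenvalues by Cauchy–Schwarz and the rest by those of $\rho$, the positive part of $\omega-M$ has trace at most $\sqrt r\,\mathcal E+\tau$. Moreover, $\operatorname{Tr}(\omega-M)\ge-\ell$. Thus

$$
z:=\|\omega-M\|_1\le2\sqrt r\,\mathcal E+2\tau+\ell. \tag{19}
$$

We show that $1-F(\rho,\tilde\rho)\le4z+8\ell$. This is trivial if $\ell=1$ or $M=0$, because then $z+\ell\ge1$. Otherwise let $\rho'=\omega/(1-\ell)$. The identity $\sqrt\rho\,\omega\sqrt\rho=(\sqrt\rho\,\Pi\sqrt\rho)^2$ gives $F(\rho,\rho')=1-\ell$. We also have

$$
\|\tilde\rho-\rho'\|_1\le(1-\operatorname{Tr}M)+z+\ell\le2(z+\ell).
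$$

Equation (2) and the triangle inequality for $(1-\sqrt F)^{1/2}$ now give $1-\sqrt{F(\rho,\tilde\rho)}\le2z+4\ell$. The claim follows from $1-F\le2(1-\sqrt F)$. Together with Eqs. (15), (18) and (19), this proves Eq. (1).

*Even $N$.* Run the protocol on $|0\rangle\langle0|\otimes\rho$ and trace the extra qubit out of the estimate, which cannot decrease the fidelity. The extra qubit need not be physically present. A Bell measurement between it and a data qubit has four effects, each equal to half an eigenprojector of the Pauli matrix matched to $Z$. It is simulated by measuring that Pauli matrix and tossing a fair coin. ∎

### 3.3 Some use cases

**States of rank $r$.** Here $\tau_r=0$. By Markov's inequality, $O(dr^2/\gamma^2)$ copies give infidelity at most $\gamma$ with probability $2/3$. By Eq. (2), $O(dr^2/\epsilon^4)$ copies give trace distance at most $\epsilon$.

**Decaying spectra.** Equation (1) needs no spectral gap and no exact rank constraint. For example, if $\tau_r\le r^{-a}$ for all $r$ and a fixed $a>0$, then $O_a(d\,\gamma^{-2-2/a})$ copies suffice, even if $\rho$ has full rank.

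**Choosing the rank afterwards.** The proof uses only $T_j\ge T_02^{-\eta j}$. If the copies are divided equally among all odd values of $m$, the same data serve every choice of $r$, with $T$ replaced by $T/N$ in Eq. (1).

**Few entangling gates.** A level-$j$ shot uses $(m_j-1)/2$ two-qubit gates, and $T_j$ decreases geometrically. The average number per copy is therefore at most $\frac12\log_2r+O(1)$, independently of $N$.

## 4 Beyond two-qubit measurements

We now ask whether more entanglement could help. A *single-copy protocol* measures each copy separately with a finite-outcome POVM, and may use classical randomness. It is *nonadaptive* if no POVM depends on outcomes from other copies. An *$n$-qubit measurement* is a POVM whose effects are nonnegative combinations of projectors onto vectors that factor over blocks of at most $n$ qubits. The blocks may differ from vector to vector.

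**Theorem 3.** *Let $N$ exceed a universal constant, $3\le r\le d$, and $0<\epsilon,\gamma\le1/64$. Suppose a single-copy protocol uses $T$ copies and succeeds with probability at least $2/3$ on every state of rank at most $r$.*

*(a) If success means trace distance at most $\epsilon$, then $T\ge c\,dr^2/\epsilon^2$, even with adaptivity.*

*(b) If the protocol is nonadaptive and success means infidelity at most $\gamma$, then $T\ge c\,dr^2/\gamma^2$.*

*(c) Fix $n\ge1$ and $0<\alpha<1$, and let $N$ be sufficiently large in terms of these. Suppose $r\le d^{1-\alpha}$ and $\epsilon\ge\exp[-\alpha^nN/(50n)]$. If the protocol uses nonadaptive $n$-qubit measurements and success means trace distance at most $\epsilon$, then $T\ge c\,dr^2/\epsilon^4$.*

We claim no novelty for (a) and (b). Nonadaptive bounds of this form, up to logarithms, are due to Haah *et al.* [4]; see Refs. [14–16] for adaptive protocols. We derive them because the same calculation gives (c). It combines a bound on the trace of the Fisher information, in the spirit of Ref. [21], with a log-Sobolev bound on mutual information, as in Ref. [20].

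We use the following result [13]. Haar measure on the unitary group $U(K)$, with the Hilbert–Schmidt metric, satisfies

$$
\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le\frac CK\,\mathbb E|\nabla f|^2 \tag{20}
$$

for Lipschitz $f$. In particular, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cKt^2}$.

*Proof of Theorem 3.* Refine every POVM into effects $c_\phi|\phi\rangle\langle\phi|$, with unit vectors $\phi$ and $\sum_\phi c_\phi=d$. In case (c), take these vectors to be products over blocks. We abbreviate $O(\phi)=\langle\phi|O|\phi\rangle$.

*Two families of states.* Let $s=2^k$ be the largest power of two not exceeding $\max(1,r/8)$. Then $r/16\le s\le d/8$ and $s+2\le r$. Let $\zeta$ be maximally mixed on a Haar-random two-dimensional subspace.

Independently, choose a uniform set $J$ of $k$ qubits, and independent Haar-random states $|v_i\rangle$ for $i\notin J$. Let $V:\mathbb C^s\to\mathbb C^d$ be the isometry that places its input on $J$ and prepares $|v_i\rangle$ elsewhere.

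Both families have the form

$$
\rho_W=\Lambda+BB^\dagger/s.
$$

Here $W$ is a Haar-random isometry from $\mathbb C^s$ into a subspace $\mathcal K$, of dimension $K\ge d/2$.

- For (a) and (c), take $\mathcal K=(\operatorname{range}V)^\perp$, $\Lambda=\zeta/2$, $B=\sqrt{1/2-\beta^2}\,V+\beta W$ and $\beta=32\epsilon$.
- For (b), take $\mathcal K=(\operatorname{supp}\zeta)^\perp$, $\Lambda=(1-\beta^2)\zeta$, $B=\beta W$ and $\beta^2=16\gamma$.

In both cases $\beta\le1/2$, and $\rho_W$ is a state of rank at most $r$. Let $\mathcal I$ be the mutual information between $W$ and the measurement record, conditioned on $\zeta$, $V$ and the protocol's random seed.

*Information needed.* Suppose one estimate is successful for both $W$ and $W'$. We claim that

$$
\|W'^\dagger W\|_1\ge3s/4. \tag{21}
$$

In the first family, the projection of $(\rho_W-\Lambda)V$ onto $\mathcal K$ is $\beta\sqrt{1/2-\beta^2}\,W/s$. Thus $\|\rho_W-\rho_{W'}\|_1\le4\epsilon$ implies $\|W-W'\|_1\le s/4$, which gives Eq. (21). In the second family, the triangle inequality gives

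$$
4\gamma\ge1-\sqrt{F(\rho_W,\rho_{W'})}=\beta^2\big(1-\|W'^\dagger W\|_1/s\big),
$$

which gives Eq. (21) as well.

Write $W=UW_0$ with $U$ Haar-random in $U(K)$. For fixed $W'$, the function $\|W'^\dagger W\|_2$ is $1$-Lipschitz in $U$, and its mean is at most $s/\sqrt K\le\sqrt s/2$. Equation (21) forces it to be at least $3\sqrt s/4$. An estimate that is conditionally independent of $W$ therefore succeeds with probability at most $e^{-cKs}$. Data processing of relative entropy, applied to the success event, gives $\mathcal I\ge\frac23cKs-\ln2$. For large $N$, this yields

$$
\mathcal I\ge c\,ds. \tag{22}
$$

*Information gained.* Let $p_U(y)$ be the conditional probability of the record $y$. Its square root is a product of norms of affine functions of $U$, and so is Lipschitz. Each single-shot probability is a polynomial in the entries of $U$ and $\bar U$, so it vanishes either identically or on a null set. Applying Eq. (20) to $\sqrt{p_U(y)}$ and summing over $y$ gives

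$$
\mathcal I\le\frac CK\,\mathbb E\,|\nabla\ln p_U(y)|^2.
$$

The gradient is a sum of $T$ terms, each with mean zero given the earlier outcomes. Their second moments therefore add.

A unit tangent vector changes $W$ by some $\dot W$ with $\|\dot W\|_2\le1$. It changes $\rho_W(\phi)$ by $(2\beta/s)\operatorname{Re}\langle\phi|\dot WB^\dagger|\phi\rangle$. One shot thus contributes

$$
\sum_\phi c_\phi\frac{|\nabla\rho_W(\phi)|^2}{\rho_W(\phi)}\le\frac{4\beta^2}s\sum_\phi c_\phi\,\xi(\phi),
\qquad
\xi(\phi)=\frac{\|B^\dagger\phi\|^2}{s\,\rho_W(\phi)}\le1.
$$

Set $\bar\xi=1$ for an adaptive protocol. For a nonadaptive one, let $\bar\xi$ be the supremum of $\mathbb E\,\xi(\phi)$ over fixed allowed vectors, where the mean is over $\zeta,V,W$. In either case $\mathcal I\le CT\beta^2\bar\xi/s$. With Eq. (22),

$$
T\ge c\,\frac{dr^2}{\beta^2\,\bar\xi}. \tag{23}
$$

This proves (a).

*Nonadaptive measurements.* Fix $\phi$ and put $w=\|W^\dagger\phi\|^2/s$. The variable $2\zeta(\phi)$ has distribution $\mathrm{Beta}(2,d-2)$, so

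$$
\mathbb E\,[1/\zeta(\phi)]=2(d-1),\qquad\mathbb E\,[w\mid\zeta,V]\le1/K. \tag{24}
$$

In the second family, $\xi\le2\beta^2w/\zeta(\phi)$. Hence $\bar\xi\le8\beta^2$, and Eq. (23) proves (b).

*Blocks of bounded size.* In the first family, put $\nu=VV^\dagger/s$. Then $\|B^\dagger\phi\|^2/s\le\nu(\phi)+2\beta^2w$ and $\rho_W(\phi)\ge\zeta(\phi)/2$. Using $\xi\le1$ and $\min(1,x)\le\sqrt x$,

$$
\xi\le\sqrt{\frac{2\nu(\phi)}{\zeta(\phi)}}+\frac{4\beta^2w}{\zeta(\phi)},
\qquad\text{so}\qquad
\mathbb E\,\xi\le2\,\mathbb E\sqrt{d\,\nu(\phi)}+16\beta^2. \tag{25}
$$

Now $d\,\nu=I_J\otimes\bigotimes_{i\notin J}2|v_i\rangle\langle v_i|$. Given $J$, the quantity $d\,\nu(\phi)$ is a product of independent factors of mean one, one for each block of $\phi$. The square root of each factor has mean at most one.

For a block disjoint from $J$, condition on all but one of its vectors $v_i$. The factor is then its conditional mean times a uniform variable on $[0,2]$. Its square root therefore has overall mean at most $2\sqrt2/3<19/20$.

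Suppose instead that $J$ contained each qubit independently with probability $k/N\le1-\alpha$. The blocks, of which there are at least $N/n$, would then avoid $J$ independently, each with probability at least $\alpha^n$. Our distribution of $J$ is this one conditioned on $|J|=k$, an event of probability at least $1/(N+1)$. Hence

$$
\mathbb E\sqrt{d\,\nu(\phi)}\le(N+1)\exp\!\Big[-\frac{\alpha^nN}{20n}\Big].
$$

Under the assumptions of (c), this is at most $\epsilon^2$. Equation (25) gives $\bar\xi\le C\epsilon^2$, and Eq. (23) proves (c). ∎

## 5 Discussion

### 5.1 Summary

We have shown that Bell measurements on random pairs, together with single-qubit measurements, learn rank-$r$ states to infidelity $\gamma$ from $O(2^Nr^2/\gamma^2)$ copies. In the range of Theorem 3(b), arbitrary nonadaptive single-copy measurements can save only a constant factor.

In the range of Theorem 3(c), the nonadaptive sample complexity in trace distance is $\Theta(2^Nr^2/\epsilon^4)$ for every fixed block size $n\ge2$. Bounded entanglement thus costs a factor $\epsilon^{-2}$ relative to unrestricted single-copy measurements, and blocks of any fixed size do no better than pairs.

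| Measurement | Entangling depth | Infidelity $\gamma$ | Trace distance $\epsilon$ |
|---|---|---|---|
| Pauli bases [5] | $0$ | $N3^Nr^2/\gamma^2$ | $N3^Nr^2/\epsilon^2$ |
| Pauli bases, $r=1$ only [6] | $0$ | $\tilde O(2^N/\gamma)$ | $\tilde O(2^N/\epsilon^2)$ |
| Random Bell pairs (this work) | $1$ | $2^Nr^2/\gamma^2$ | $2^Nr^2/\epsilon^4$ |
| Block Clifford circuits [8] | $O(\log N)$ | $N2^Nr^2/\gamma^2$ | $N2^Nr^2/\epsilon^2$ |
| Haar-random [3, 4] | unrestricted | $2^Nr^2/\gamma^2$ | $2^Nr^2/\epsilon^2$ |

*Table 1. Copies sufficient for nonadaptive rank-$r$ tomography at constant success probability, up to constants. Where a reference treats one error measure, the other entry follows from Eq. (2).*

### 5.2 Connections with prior work

#### 5.2.1 Shallow circuits

Cho and Kim [8] bound the operator norm of $\mathbb E\hat\rho^2$ and apply matrix concentration. Later work reduces the number of settings, for mixed [9] and pure [10] states, still at logarithmic depth. Our argument only needs the second moment with a projector on both sides of the snapshot, because the recursion supplies the projector.

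The circuits of Ref. [8] retain two advantages. They are geometrically local, and they reach trace distance $\epsilon$ at a cost proportional to $\epsilon^{-2}$. By Theorem 3(c), nonadaptive blocks of fixed size cannot reproduce the second property.

#### 5.2.2 Single-qubit measurements and random pairings

The tree of conditional states comes from Ref. [6], and the reconstruction resembles merge-and-truncate algorithms for the singular value decomposition [19]. Theorem 1 is what allows this recursion to run at the optimal cost in $r$. For pure states, Ref. [6] has a better dependence on $\gamma$ than ours, and we do not claim optimality in $\gamma$ for $r=1,2$. The full-rank lower bound of Ref. [7] shows that the two-qubit gates cannot be removed from Theorem 2.

The locally-scrambled Bell measurement is from Ref. [2]. Random pairings of sites appear in the number-conserving shadows of Ref. [17], and random pairings of Majorana operators in fermionic shadows [18]. Those works use them to estimate few-body observables.

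### 5.3 Future directions

Our analysis assumes ideal gates and arbitrary connectivity. The constants it produces are large, mainly because $\eta$ is small, and finding the best exponent in Theorem 1 would be a first step towards a practical protocol. It would also be useful to know how the cost grows with gate noise, or when pairs must be drawn from a sparse hardware graph.

Theorem 3(b) and (c) do not cover adaptive protocols. We leave open whether adaptive two-qubit measurements can reach the lower bound $2^Nr^2/\gamma$ that follows from Theorem 3(a).
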